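# THE UNTRUNCATED SIGN ALGORITHM WITH CONSTANT GAIN: CRITICAL GROWTH RATES FOR THE MIXING TIME OF STATE-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign algorithm with constant gain $\varepsilon$ is studied in $R^r$, without truncation. The noise is Markov, with a kernel depending on the iterate $x$, and the mean update points toward the root at a nondegenerate rate. Suppose that the noise, with $x$ held fixed, has mixing time $O((1+|x|)^a)$, and that its transition density is uniformly $C^s$, $s\ge1$, on the length scale $(1+|x|)^b$, $0\le b\le1$. We show that all such algorithms have asymptotic mean square error $O(\varepsilon)$ if and only if $a\le b\min\{s/(s+1),2/3\}$. The criterion is the same for finite-state noise when $r\ge2$. For finite-state noise and $r=1$, it becomes $a\le bs/(s+1)$. Beyond each threshold there is an example which diverges almost surely for every gain.

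## I. Introduction

Kushner [1] analyzes the scalar procedure

$$X_{n+1}=X_n-\varepsilon\,\mathrm{sign}[k(X_n)+\xi_n]\tag{1.1}$$

with correlated noise whose law depends on the iterates. He proves that $U_n^\varepsilon=(X_n-\theta)/\sqrt\varepsilon$ is tight for small $\varepsilon$ and large $n$, and deduces a Gauss–Markov limit. To do so he clips the iterates to an interval known to contain the root $\theta$. A note following his Theorem 2 leaves tightness open for the untruncated procedure.

If his bounds on the noise are imposed uniformly on the whole line, a short argument settles the question (see the end of Section III). Such uniformity is restrictive, since transition probabilities which depend on an unbounded parameter often tend to zero. The noise then mixes more and more slowly as the iterate moves away. We ask how fast the mixing time may grow.

Put $\theta=0$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Suppose that the mean update points inward, that the mixing time at $x$ is at most of order $\tau=\langle x\rangle^a$, and that the transition density is $C^s$ on the scale $\rho=\langle x\rangle^b$. These are conditions (A1)–(A3) of Section II. For example, a transition matrix which is a rational function of a scalar $x$ has $b=1$, for every $s$.

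The general result is that **every such system has asymptotic mean square error $O(\varepsilon)$ if and only if $a\le a^*$**, where $a^*$ is as follows.

| Class of systems | $1\le s\le2$ | $s>2$ |
|---|---|---|
| general noise, any $r$ | $bs/(s+1)$ | $2b/3$ |
| finite-state noise, $r\ge2$ | $bs/(s+1)$ | $2b/3$ |
| finite-state noise, $r=1$ | $bs/(s+1)$ | $bs/(s+1)$ |

For $a>a^*$, a single system of the class has $|X_n|\to\infty$ almost surely, for every gain and every initial state.

**A note on the exponents.** The perturbed Liapunov function method of [1], [2] needs a Lipschitz bound for the solution of a Poisson equation. The usual bound is of order $\tau^2/\rho$, and it is uniform only for $a\le b/2$. It ignores the fact that a smooth nonnegative function is flat where it is small. This fact improves the requirement on the gain from $\varepsilon\tau^2\ll\rho$ to $\varepsilon\tau^{3/2}\ll\rho$, and in general no further smoothness helps.

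In the last line of the table, averaging can fail in narrow zones, and the iterate can be held there for a long time. Stability is proved by showing that the total cost of crossing these zones is outweighed by the inward drift elsewhere.

**Earlier work.** For decreasing gains, stability under state-dependent noise is often enforced by restarts or by growing projection sets [3], [4]. Recurrence without projections is obtained in [5] from joint drift conditions on the noise and the parameter. In [6] the noise satisfies a drift condition uniformly in the parameter, and the constant-gain analysis in [7] takes place in a compact set. These papers give sufficient conditions. We know of no earlier determination of a critical growth rate.

Several of our tools are classical. The inequality for nonnegative functions is Glaeser's [8]. Information distances between path laws are used for sensitivity analysis in [9], and drift conditions over state-dependent times appear in [10]. The transience test in the scalar examples is of Lamperti's type [11].

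**Outline of the paper.** Section II gives the assumptions and reduces tightness to a bound on return times. Section III treats general noise, Section IV treats the scalar finite-state case, and Section V contains the examples.

## II. Assumptions and Background Results

We include the observed signs in the state of the noise. Thus $\mathcal Z$ is a measurable space, $y:\mathcal Z\to\{-1,1\}^r$ is measurable, and

$$X_{n+1}=X_n-\varepsilon y(Z_{n+1}),\qquad \mathbb P\{Z_{n+1}\in\cdot\mid X_j,Z_j,\ j\le n\}=P_{X_n}(Z_n,\cdot).\tag{2.1}$$

The kernels $P_x$ do not depend on $\varepsilon$. The chain with kernel $P_x$, for fixed $x$, is called *frozen*. The variation norm $\|\cdot\|$ is normalized so that mutually singular probabilities are at distance 2. A $C^s$ norm bounds the derivatives up to order $d=\lceil s\rceil-1$, together with the Hölder constant, of exponent $s-d$, of those of order $d$.

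Fix $s\ge1$, $a\ge0$ and $b\in[0,1]$, and put $\bar s=\min(s,2)$. There are constants $M\ge1$ and $c_0\in(0,1]$ for which the following hold.

**(A1)** For all $x,z,z'$, we have $\|P_x^t(z,\cdot)-P_x^t(z',\cdot)\|\le1$ at $t=\tau(x)=\lceil M\langle x\rangle^a\rceil$.

Consequently $P_x$ has a unique invariant law $\pi_x$, and

$$\sum_{n\ge0}\|P_x^n(z,\cdot)-\pi_x\|\le4\tau(x).\tag{2.2}$$

**(A2)** The mean $\bar g(x)=\int y\,d\pi_x$ satisfies $x\cdot\bar g(x)\ge c_0\min(|x|,|x|^2)$.

**(A3)** There is a transition kernel $\mu$ such that $P_x(z,dz')=p(x,z,z')\mu(z,dz')$, with $p\ge0$ measurable. For all $x,z,z'$, the function $v\mapsto p(x+\langle x\rangle^bv,z,z')$ has $C^s$ norm at most $M$ on $\{|v|\le1/2\}$.

These conditions concern the whole kernel, whereas those of [1] mainly concern the marginals of the observed noise.

Call the system **stable** if there are $\varepsilon_0>0$ and $C$ such that, for every initial state,

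$$\limsup_{n\to\infty}\mathbb E|X_n|^2\le C\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0.$$

By Chebyshev's inequality, there are then $N_\varepsilon$ such that $\{U_n^\varepsilon:\ \varepsilon\le\varepsilon_0,\ n\ge N_\varepsilon\}$ is tight, as required in [1].

The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $\varepsilon$, except in Section V. We write $\mathbb E_n$ for expectation given the past at time $n$.

**Lemma 1.** *Assume (A1)–(A3). Let $R_0\ge1$ and $\sigma=\min\{n:|X_n|\le R_0\}$. Suppose that $\mathbb E_{x,z}\sigma^4\le B(x)\varepsilon^{-4}$ for all $x,z$ and all small $\varepsilon$, where $B$ is bounded on bounded sets. Then the system is stable.*

**Proof.** *Part 1.* By (A1), $I-P_x$ is invertible on the bounded functions modulo constants. In the oscillation norm, the inverse has norm at most $2\tau(x)$. Hence there is a solution of

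$$u(x,\cdot)-P_xu(x,\cdot)=P_xy-\bar g(x),$$

which we normalize to vanish at a fixed point of $\mathcal Z$. By the resolvent identity and (A3), $u$ is bounded and Lipschitz in $x$ on $\{|x|\le R_0+2\}$, uniformly in $z$.

Put $\tilde X_n=X_n-\varepsilon u(X_n,Z_n)$. When $|X_n|\le R_0+1$, the increment of $\tilde X$ is $O(\varepsilon)$ and has conditional mean $-\varepsilon\bar g(X_n)+O(\varepsilon^2)$. Let $V_n=\exp(\kappa|\tilde X_n|^2/\varepsilon)$ and $D=\log(V_{n+1}/V_n)$. By (A2),

$$\mathbb E_nD\le\kappa(-c|X_n|^2+C\varepsilon),\qquad |D|\le C\kappa(|X_n|+\varepsilon).$$

Fix $\kappa>0$ small. The inequality $e^D\le1+D+D^2$ gives $\mathbb E_ne^D\le1-c|X_n|^2+C\varepsilon$. In the ball of radius $R_0+2$, $V_n$ is within a constant factor of $\exp(\kappa|X_n|^2/\varepsilon)$. Therefore

$$\mathbb E_nV_{n+1}\le(1-\varepsilon)V_n+C\varepsilon\qquad\text{when }|X_n|\le R_0+1.\tag{2.3}$$

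*Part 2.* Call the time $n$ *inner* if the iterate has visited $\{|x|\le R_0\}$ and has stayed in $\{|x|\le R_0+1\}$ since the latest visit. Otherwise call it *outer*. Define

$$v_n=\mathbb E[V_n;\ n\text{ inner}],\qquad e_n=\mathbb P\{n-1\text{ inner},\ n\text{ outer}\},\qquad o_n=\mathbb E[1+|X_n|^2;\ n\text{ outer}].$$

Let $\bar v,\bar e,\bar o$ be their upper limits. Clearly $\bar v<\infty$.

Decompose $o_n$ according to the beginning of the current outer period. An initial outer period contributes $O(n^2)\mathbb P\{\sigma>n\}$, which tends to zero. A later period which began at time $n-j$ contributes at most $Ce_{n-j}(1+j)^2\varepsilon^{-4}(1+j)^{-4}$. Thus $\bar o\le C\varepsilon^{-4}\bar e$.

Put $V_-=Ce^{\kappa R_0^2/\varepsilon}$ and $V_+=ce^{\kappa(R_0+1)^2/\varepsilon}$. By (2.3),

$$v_{n+1}+V_+e_{n+1}\le(1-\varepsilon)v_n+C\varepsilon+V_-o_n.$$

It follows that $V_+\bar e\le\bar v+C\varepsilon$, and that

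$$\varepsilon\bar v\le C\varepsilon+C\varepsilon^{-4}(V_-/V_+)(\bar v+C\varepsilon).$$

Since $V_-/V_+\le Ce^{-\kappa/\varepsilon}$, we get $\bar v\le C$ and $\bar o\le e^{-c/\varepsilon}$ for small $\varepsilon$. Finally, $\mathbb E|X_n|^2\le C\varepsilon v_n+o_n$. Q.E.D.

**Two known results.** These are needed only in Section IV.

**(B1)** Consider a continuous-time chain on $N$ states, one of which is accessible from all the others. By the Markov chain tree theorem (see [12]), the stationary probability of $i$ is proportional to the sum, over spanning trees directed toward $i$, of the products of the $N-1$ rates on the tree. Hence multiplying each rate by its own factor in $[A_1,A_2]$ changes each stationary probability by a factor at most $(A_2/A_1)^N$, in either direction. Compare [13].

**(B2)** (Ghisi and Gobbino [14].) Let $s>1$ and $1<q<s/(s-1)$. If $f\ge0$ has $C^s$ norm at most $M$ on an interval of length one, then $f^{1/s}$ is absolutely continuous there, and $\int|(f^{1/s})'|^q\le C(s,q,M)$.

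## III. Tightness for General Noise

**Lemma 2.** *Assume (A3), and let $\sqrt r\,\varepsilon n\le\langle x\rangle^b/2$. From any initial state $(x,z)$, the law of $(Z_1,\dots,Z_n)$ differs in norm from that of the chain frozen at $x$ by at most*

$$C\,n^{1/2}\big(\varepsilon n/\langle x\rangle^b\big)^{\bar s/2}.$$

**Proof.** Let $f(v)$ be one of the functions in (A3). We claim that

$$\big(\sqrt{f(v)}-\sqrt{f(0)}\big)^2\le C|v|^{\bar s}.\tag{3.1}$$

The left side is at most $|f(v)-f(0)|$, which settles the case $\bar s=1$.

If $\bar s>1$, nonnegativity and Taylor's formula give $t|\nabla f(0)|\le f(0)+Ct^{\bar s}$ for $0<t\le1/2$. Optimizing in $t$ yields $|\nabla f(0)|\le Cf(0)^{1-1/\bar s}$, so that

$$|f(v)-f(0)|\le C\big(f(0)^{1-1/\bar s}|v|+|v|^{\bar s}\big).$$

This proves (3.1) when $f(0)\le|v|^{\bar s}$. Otherwise the left side of (3.1) is at most

$$|f(v)-f(0)|^2/f(0)\le Cf(0)^{1-2/\bar s}|v|^2\le C|v|^{\bar s}.$$

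During the first $n$ steps, $|X_j-x|\le\sqrt r\,\varepsilon n$. Integrating (3.1) therefore gives

$$\int\sqrt{p(X_j,Z_j,z')\,p(x,Z_j,z')}\;\mu(Z_j,dz')\ge1-\delta,\qquad \delta=C(\varepsilon n/\langle x\rangle^b)^{\bar s}.$$

Integrate out $Z_n,Z_{n-1},\dots,Z_1$ in turn. The Hellinger affinity of the two path laws is then seen to be at least $1-n\delta$. Their distance in norm is at most $2\sqrt{2n\delta}$. Q.E.D.

**Theorem 1.** *Assume (A1)–(A3), with $a\le b\bar s/(\bar s+1)$. Then the system is stable.*

**Proof.** Start at $(x,z)$ with $|x|>1$, and take $n=K\tau(x)$, where $K$ is a fixed integer. The condition on $a$ gives $n^{1+\bar s}\le C_K\langle x\rangle^{b\bar s}$. Thus Lemma 2 applies for small $\varepsilon$, uniformly in $x$, and its bound is at most $C_K\sqrt\varepsilon$. By (2.2),

$$\big|\mathbb E(X_n-x)+\varepsilon n\bar g(x)\big|\le\varepsilon n\big(C/K+C_K\sqrt\varepsilon\big).$$

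Use (A2), the bound $n\le C_K|x|$, and the inequality

$$|x+\Delta|\le|x|+\frac{x\cdot\Delta}{|x|}+\frac{|\Delta|^2}{2|x|}.$$

Taking first $K$ large and then $\varepsilon$ small, we obtain $\mathbb E|X_n|\le|x|-c_0\varepsilon n/2$.

Define $t_0=0$, $n_i=K\tau(X_{t_i})$, $t_{i+1}=t_i+n_i$, and

$$W_i=|X_{t_i}|+c_0\varepsilon t_i/4.$$

While $|X_{t_i}|>1$, the increment of $W_i$ has conditional mean at most $-c_0\varepsilon n_i/4$. Its size is at most $C\varepsilon n_i\le C\varepsilon W_i$. So the increment of $W_i^4$ has conditional mean at most

$$W_i^3\,\varepsilon n_i(-c_0+C\varepsilon)\le0.$$

Stop at the first $i$ with $|X_{t_i}|\le1$. Optional stopping and monotone convergence give $\mathbb E(c_0\varepsilon\sigma/4)^4\le|x|^4$, with $R_0=1$. Lemma 1 completes the proof. Q.E.D.

**Note on uniform bounds.** Lemma 1 uses only (A2) and the function $u$. If the first three assumptions of [1] hold uniformly on the line, then (A2) holds and $u$ is globally bounded and Lipschitz. The argument just given then applies to $W_n=|\tilde X_n|+c_0\varepsilon n/4$, with blocks of length one. So the untruncated procedure is stable in that case also.

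## IV. The Scalar Algorithm with Finite-State Noise

Here we compare occupation laws instead of path laws. The next lemma bounds the probability of moving against the mean drift. It also bounds the cost of moving with the drift over times much shorter than the mixing time.

**Lemma 3.** *Let $\mathcal Z$ have $N$ points and let $y:\mathcal Z\to\{-1,1\}$. Let the stochastic matrix $P$ satisfy the inequality in (A1) at time $\tau$, and let its invariant law $\pi$ satisfy $\pi y\ge c_0$. There are positive constants $\eta\le1/2$, $c$, $C$, $K$, depending only on $N$ and $c_0$, with the following property. Let $\{Z_n\}$ be any process such that, for all $n$ and $j$,*

$$\big|\mathbb P\{Z_{n+1}=j\mid Z_0,\dots,Z_n\}-P(Z_n,j)\big|\le\eta\,\big(P(Z_n,j)+1/\tau\big).\tag{4.1}$$

*Put $S_n=\sum_{m=1}^ny(Z_m)$. Then, from every initial state,*

$$\mathbb P\{\inf_jS_j\le-n\}\le Ce^{-cn/\tau},\qquad n\ge1,\tag{4.2}$$

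$$\mathbb P\{\max_{j\le n}S_j\ge cn\}\ge(e+\tau/n)^{-C},\qquad n\ge K\log(2\tau).\tag{4.3}$$

**Proof.** Condition (4.1) is preserved when the process is restarted at a stopping time, conditionally on its past. We use this freely.

*Part 1.* For $T\ge2$, let $\nu(Q,T,z)$ be the stationary law of the continuous-time chain with rates $Q(i,j)$, $i\ne j$, and with additional jumps to $z$ at rate $1/(T-1)$. If $\mathcal L_Q$ is the generator with rates $Q$, this law is row $z$ of the stochastic matrix $(I-(T-1)\mathcal L_Q)^{-1}$.

Let $Z_0=z$, and let $G$ be an independent time with $\mathbb P\{G\ge j\}=(1-1/T)^j$. We call $T$ the horizon of $G$. As is customary in Markov decision theory [15], put

$$Q(i,j)=\mathbb P\{Z_{G+1}=j\mid Z_G=i\},$$

using row $i$ of $P$ if the conditioning event is null. By (4.1),

$$|Q(i,j)-P(i,j)|\le\eta(P(i,j)+1/\tau).\tag{4.4}$$

The law $\nu$ of $Z_G$ satisfies $T\nu=\delta_z+(T-1)\nu Q$. Hence $\nu=\nu(Q,T,z)$.

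Put $\delta=c_0/(16N)$ and $T_0=4\tau/\delta$. By (2.2), $\|\nu(P,T_0,z)-\pi\|\le\delta$.

Any rates satisfying (4.4) are obtained from those of $P$ by multiplying by factors in $[1-\eta,1+\eta]$, and then making changes of size at most $\eta/\tau$. By (B1), the first operation alters $\nu$ by $O(\eta)$. By the resolvent identity, the second alters it by at most $2NT\eta/\tau$. We can therefore fix $\eta$ so that (4.4) implies

$$\|\nu(Q,T,z)-\nu(P,T,z)\|\le\delta\quad(2\le T\le T_0),\qquad \|\nu(Q,T_0,z)-\pi\|\le2\delta.\tag{4.5}$$

*Part 2.* Let $h_m=\sum_{j\ge0}(1-1/T_0)^j\,\mathbb Ey(Z_{m+j})$. By (4.5), $c_0T_0/2\le h_m\le T_0$. Summing the identity

$$\mathbb Ey(Z_m)=h_m-h_{m+1}+h_{m+1}/T_0$$

gives $\mathbb ES_n\ge c_0n/2-T_0$. Thus

$$\mathbb ES_n\ge c_0n/4\qquad\text{for }n\ge n_0=\lceil4T_0/c_0\rceil.$$

By Hoeffding's lemma, $\exp(-c_0S_{in_0}/(2n_0))$, $i\ge0$, is a supermartingale. The maximal inequality gives (4.2). Also $\mathbb P\{S_n\ge c_0n/8\}\ge c_0/8$ for $n\ge n_0$, which proves (4.3) in that range.

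*Part 3.* Let $K\log(2\tau)\le n<n_0$, and put $T_1=c_0n/64$. For large $K$ we have $4/c_0\le T_1\le T_0$.

The $\pi$-average over $z$ of $\nu(P,T_1,z)y$ equals $\pi y\ge c_0$. The states with $\pi(z)<4\delta$ contribute at most $c_0/4$ to this average. So some state $z^*$ satisfies

$$\pi(z^*)\ge4\delta,\qquad \nu(P,T_1,z^*)y\ge3c_0/4.$$

Start the process at $z^*$, and let $G$ have horizon $T_1$. By (4.5),

$$\mathbb ES_G=T_1\mathbb Ey(Z_G)-y(z^*)\ge c_0T_1/4.$$

We have $|S_G|\le G$ and $\mathbb EG^2\le2T_1^2$. In particular $\mathbb E[G;G>n/2]\le c_0T_1/16$, so that

$$\mathbb E[S_G;\ G\le n/2,\ S_G\ge c_0T_1/8]\ge c_0T_1/16.$$

Put $c_1=c_0^2/1024$, so that $c_0T_1/8=2c_1n$. By the Schwarz inequality, the sums started from $z^*$ reach $2c_1n$ within $n/2$ steps with probability at least $c_0^2/512$.

It remains to reach $z^*$ quickly from an arbitrary state $z$. Put $\Lambda=\log(e+\tau/n)$ and $T_2=n/(A\Lambda)$, where $A$ is a large constant. If $K$ is large relative to $A$, then $2\le T_2\le T_0$. Take $G$ with horizon $T_2$, and let $Q$ be the corresponding matrix from Part 1.

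By (4.5), $\nu(Q,T_0,z)$ gives $z^*$ mass at least $2\delta$. Replacing $T_0$ by $T_2$ multiplies each rate by a factor between $1$ and $2T_0/T_2\le CAe^{2\Lambda}$. By (B1),

$$\mathbb P\{Z_G=z^*\}\ge2\delta\,(CAe^{2\Lambda})^{-N}.$$

On the other hand, $\mathbb P\{G>c_1n\}\le e^{-c_1A\Lambda}$. Fix $A$ so that this is at most half the preceding bound for every $\Lambda\ge1$.

Then $z^*$ is reached within $c_1n$ steps with probability at least $e^{-C\Lambda}$. At most $c_1n$ is lost from the sum on the way. Continuing from $z^*$ as above proves (4.3). Q.E.D.

**Theorem 2.** *Let $r=1$ and let $\mathcal Z$ be finite. Assume (A1)–(A3), with $a\le bs/(s+1)$. Then the system is stable.*

**Proof.** By Theorem 1 we may suppose that $s>2$. We verify the hypothesis of Lemma 1 on the positive half-line; the other half is treated in the same way. The iterates stay on the lattice $X_0+\varepsilon\mathbb Z$, and all bounds below are uniform in the position of this lattice.

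*Part 1.* Let $R=2^m$, with $m\ge m_0$ and $m_0$ large. Put $\tau=\tau(4R)$ and $H=R/\tau$. Then $\tau\le R/4$, and $H$ is of order $R^{1-a}$. The hypothesis on $a$ gives

$$\tau^{1+1/s}\le CR^b.\tag{4.6}$$

On $[R/4,4R]$ define $f_{ij}(x)=P_x(i,j)+1/\tau$ and $\Phi=\sum_{i,j}|(\log f_{ij})'|$. Set $\Phi=0$ elsewhere. Fix $q\in(1,s/(s-1))$.

Cover $[R/4,4R]$ by $O(R^{1-b})$ of the intervals occurring in (A3), and apply (B2) on each after rescaling. This gives $\int|(f_{ij}^{1/s})'|^q\le CR^{1-bq}$. Since $|(\log f_{ij})'|\le s\tau^{1/s}|(f_{ij}^{1/s})'|$, (4.6) yields

$$\int\Phi^q\le CR\tau^{-q}.$$

For $x\in[R/2,3R]$, let $w(x)$ be the largest $w\le\tau$ such that every $\log f_{ij}$ oscillates by at most $\eta/2$ on $[x-w,x+w]$. While the iterate is in this interval, (4.1) holds with $P=P_x$. Lemma 3 therefore applies up to the exit time, since we may continue the noise with kernel $P_x$ afterward.

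The function $w$ is 1-Lipschitz. By (A3) and (4.6), $\Phi\le C\tau R^{-b}\le C\tau^{-1/s}$, so that $w\ge c\tau^{1/s}$.

If $w(x)<\tau$, the integral of $\Phi$ over $[x-w(x),x+w(x)]$ is at least $\eta/2$. Thus $1/w\le1/\tau+C\Phi^*$, where $\Phi^*$ is the Hardy–Littlewood maximal function. The maximal theorem in $L^q$ gives

$$\int_{R/2}^{3R}w^{-q}\le CR\tau^{-q}.\tag{4.7}$$

*Part 2.* Let $L_m$ be the lattice point in $[2^m,2^m+\varepsilon)$. Define

$$x_0=L_{m-1},\qquad n_j=\lfloor w(x_j)/(4\varepsilon)\rfloor,\qquad x_{j+1}=x_j+\varepsilon n_j.$$

Let $J$ be the first index with $x_J\ge L_{m+1}$. For small $\varepsilon$, uniformly in $m$, we have $n_j-1\ge K\log(2\tau)$ and $n_{j-1}\le2n_j$. Moreover, $[x_{j-1},x_{j+1}]$ lies within distance $w(x_j)$ of $x_j$.

Put $\Lambda_j=\log(e+\tau/n_j)$. Then

$$\Lambda_j\le C\big(\tau/w(x_j)\big)^{q-1}\le C\tau^{q-1}\int_{x_j}^{x_{j+1}}w^{-q}.$$

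By (4.7),

$$J\le\sum_{j=1}^J\Lambda_j\le CH.\tag{4.8}$$

Start anywhere in $(x_{j-1},x_j]$. Apply (4.3) repeatedly with $n=n_j-1$, restarting as soon as the stated progress has been made. A bounded number of consecutive successes takes the iterate to $x_{j-1}$ within $Cn_j$ steps, without touching $x_{j+1}$. This has probability at least $e^{-C\Lambda_j}$.

By (4.8), from any state with $X_0\in(L_{m-1},L_{m+1})$ the iterate reaches $L_{m-1}$ within $CR/\varepsilon$ steps with probability at least $e^{-CH}$. Hence the exit time from this interval has $L^4$ norm at most

$$t_m=\varepsilon^{-1}\exp(C2^{m(1-a)}).\tag{4.9}$$

*Part 3.* Starting at $x_j$, the probability of reaching $x_{j+1}$ before $x_{j-1}$ is at most $Ce^{-cn_j/\tau}$, by (4.2). Whatever the noise state, the odds on this event are therefore at most

$$\omega_j=\exp(C\Lambda_j-cn_j/\tau).$$

Define $F(x_j)=\sum_{l=0}^{j-1}(\omega_1\cdots\omega_l)^{-1}$. Observed at successive visits to different points $x_j$, $F$ is a supermartingale until $x_0$ or $x_{J-1}$ is reached.

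Let $x_i$ be the first of these points with $x_i\ge L_m$. To go from $L_m$ to $L_{m+1}$ before $L_{m-1}$, the iterate must go from $x_i$ to $x_{J-1}$ before $x_0$. The probability of this is at most

$$\frac{F(x_i)}{F(x_{J-1})}\le\sum_{l<i}\omega_{l+1}\cdots\omega_{J-2}\le CH\exp(CH-cH/\varepsilon).$$

Here we used (4.8) and $x_{J-1}-x_i\ge R/2$. For small $\varepsilon$, the probability of an upward exit from $L_m$ is thus at most

$$\delta_m=\exp(-c2^{m(1-a)}/\varepsilon).\tag{4.10}$$

*Part 4.* Fix an integer $n$. Let $d_m$ be the largest $L^4$ norm, over initial noise states, of the minimum of $n$ and the passage time from $L_m$ to $L_{m-1}$. By the strong Markov property and Minkowski's inequality,

$$d_m\le t_m+\delta_m^{1/4}(d_{m+1}+d_m).$$

For small $\varepsilon$, (4.9) and (4.10) give $\delta_m^{1/4}(t_{m+1}+t_m)\le t_m/2$ for all $m\ge m_0$. The finite number $\sup_m d_m/t_m$ is therefore at most 2.

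Let $n\to\infty$. From a given bounded set, one exit and a bounded number of these passages bring the iterate below $R_0=2^{m_0}$. Thus $\mathbb E_{x,z}\sigma^4\le B(x)\varepsilon^{-4}$, and Lemma 1 applies. Q.E.D.

## V. Divergence Beyond the Critical Rates

**Theorem 3.** *In each of the following cases there is a system satisfying (A1)–(A3) such that $|X_n|\to\infty$ almost surely, for every $\varepsilon>0$ and every initial state.*

*(i) $r=1$ and $a>bs/(s+1)$. The noise has three states.*

*(ii) $r=1$ and $a>2b/3$. The noise lives on a circle together with one point, and (A3) holds for every $s$.*

*(iii) $r\ge2$ and $a>b\bar s/(\bar s+1)$. The noise has $2^{r+2}$ states.*

Together with Theorems 1 and 2, this proves the table in Section I.

**Proof.** Decreasing $a$ or increasing $b$ strengthens the assumptions. So we may suppose that $b>0$ and that $a$ is as close to the stated threshold as we wish. In particular, $a<b$.

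It suffices to show that $\mathbb P_{x,z}\{|X_n|\to\infty\}$ is bounded away from zero for $x$ in each bounded set, uniformly in $z$. Indeed, by Lévy's zero–one law, the conditional probability of divergence tends to zero on almost every nondivergent path. But such a path returns infinitely often to a bounded set.

From now on $\varepsilon$ is fixed, and constants may depend on it.

*Part 1. The scalar systems.* Let $(\Omega,m)$ be a probability space, and let $\mathcal Z=\{o\}\cup\Omega$. Put $y(o)=-1$ and $y=1$ on $\Omega$, so that the iterate moves right in $o$ and left in $\Omega$.

From $o$, with probability $\alpha(x)$, the noise jumps to a point drawn from $m$. From $\omega\in\Omega$, it jumps to $o$ with probability $\gamma(x,\omega)$. Otherwise it stays where it is. The balance equations give

$$\bar g=\frac{\alpha\Gamma-1}{\alpha\Gamma+1},\qquad \Gamma(x)=\int\frac{m(d\omega)}{\gamma(x,\omega)}.\tag{5.1}$$

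We first define the rates for large positive $x$. Write $\lambda=x^{-a}$.

In case (i), let $m$ be uniform on $\{0,1/2\}$. Put $\beta=b-a/s$, so that $0<\beta<a$. Choose a smooth function $f\ge0$ of period one, with mean $1/4$, which vanishes on $[1/2,1]$. Set

$$\alpha=4\lambda,\qquad \gamma=\lambda\big(1+28f(x^{1-\beta}+\omega)\big).$$

At each $x$, at least one of the two values of $\gamma$ equals $\lambda$. Hence $\alpha\Gamma\ge2$. On the scale $x^b$, the $j$th derivative of $\gamma$ is $O(x^{-a+aj/s})$. Interpolating between the orders $\lceil s\rceil-1$ and $\lceil s\rceil$ shows that its $C^s$ norm is bounded.

In case (ii), let $m$ be uniform on the real numbers modulo $\pi$. Put $\phi(x)=\int_1^xt^{-b}dt$, and set

$$\alpha=\sqrt\lambda,\qquad \gamma=\lambda+\tfrac18\sin^2(\phi(x)-\omega).$$

Then $\Gamma=[\lambda(\lambda+1/8)]^{-1/2}$, so again $\alpha\Gamma\ge2$ for large $x$. The derivatives of every order are bounded on the scale $x^b$.

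To complete the definitions, take $x_0\ge1$ so large that $\alpha,\gamma\le1/4$ and $\alpha\Gamma\ge2$ on $[x_0,\infty)$. With a smooth cutoff on $[x_0,x_0+1]$, join $\gamma$ to the constant $1/4$ on the left. With a smooth cutoff on $[x_0+1,x_0+2]$, join $\alpha$ to $(1+\frac12\tanh x)/\Gamma(x)$ on the left.

Now (A2) follows from (5.1). Every state leads to $o$ in one step with probability at least $c\langle x\rangle^{-a}$, which gives (A1). Condition (A3) holds with $\mu(z,\cdot)=(\delta_z+\delta_o+m)/3$.

*Part 2. Divergence of the scalar systems.* Suppose that the noise has just entered $o$, with the iterate at a large $x$. Let $L_+$ be the time until it enters $\Omega$, and $L_-$ the further time until it returns to $o$. Both are finite almost surely, since $a<1$. The displacement over this cycle is $\varepsilon(L_+-L_-)$.

Fix $a'\in(a,b)$, and let $A=\{L_++L_-\le x^{a'}\}$. During $x^{a'}$ steps the iterate is $x(1+o(1))$, and both switching probabilities are at least $cx^{-a}$. Hence, as $x\to\infty$,

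$$\mathbb P(A^c)\le C\exp(-cx^{a'-a}),\qquad \mathbb E[L_+;A]=(1+o(1))/\alpha(x).$$

We claim that

$$\mathbb E[L_-;A]\le(\tfrac12+o(1))/\alpha(x).\tag{5.2}$$

In case (i), consider $t/\lambda$ consecutive steps to the left, for fixed $t>0$. The phase $X^{1-\beta}$ moves by asymptotically equal increments of order $x^{-\beta}\to0$. It passes through a number of periods of order $x^{a-\beta}\to\infty$. So the sum of the values of $\gamma$ along these steps tends to $t(1+28/4)=8t$, and the probability that the run lasts this long tends to $e^{-8t}$. Up to time $x^{a'}$ this probability is at most $Ce^{-t/2}$. Dominated convergence gives $\mathbb E[L_-;A]\le(1+o(1))/(8\lambda)$, which is (5.2).

In case (ii), condition on the position at which the run to the left begins. During its first $n\le x^{a'}$ steps, the angles $\phi(X)-\omega$ are $\vartheta-\phi_j$, $0\le j<n$, modulo $\pi$. Here $\vartheta$ is uniform on $[-\pi/2,\pi/2]$, and the $\phi_j$ do not depend on $\vartheta$. They are $o(1)$, and they increase by at least $cx^{-b}$ per step. If $\bar\phi$ is their average, then

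$$\sum_{j<n}\sin^2(\vartheta-\phi_j)\ge c\sum_{j<n}(\vartheta-\phi_j)^2\ge cn(\vartheta-\bar\phi)^2+cn(n^2-1)x^{-2b}.$$

Integrating over $\vartheta$ gives

$$\mathbb P\{L_->n,\ A\}\le Cn^{-1/2}\exp(-cn^3x^{-2b}).$$

The sum over $n$ is $O(x^{b/3})$. Since $a>2b/3$, this is $o(x^{a/2})=o(1/\alpha)$, and (5.2) follows.

Let $F(x)=1/\max(x,1)$. On $A$, the change of $F$ over the cycle is $-\varepsilon x^{-2}(L_+-L_-)(1+o(1))$, uniformly. Since $1/\alpha(x)\to\infty$, there is an $x_1$ such that the mean change of $F$ is at most $-x^{-2}$ for $x\ge x_1$.

By optional stopping, cycles started beyond $2x_1$ have all their starting points above $x_1$ with probability at least $1/2$. On that event the inverse squares of the starting points are almost surely summable, so these points tend to infinity. During a cycle the iterate falls at most $\varepsilon$ below the smaller of its two endpoints. Hence $X_n\to\infty$.

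Finally, from a bounded set there is a uniformly positive probability of entering $o$, staying there until well beyond $2x_1$, and then beginning a cycle. This proves (i) and (ii).

*Part 3. The vector system.* Choose $\beta$ with $b\bar s/(\bar s+1)<\beta<a$. Put

$$\ell(x)=\langle x\rangle^\beta,\qquad h(t)=\frac{|t|^{\bar s}}{1+|t|^{\bar s}},\qquad \delta=\beta-\bar s(b-\beta)>0.$$

A noise state is $(\zeta,\omega,y)$, with $\zeta,\omega\in\{-1,1\}$ and $y\in\{-1,1\}^r$. Given $x=(x_1,\dots,x_r)$ and the old state, the three components are updated independently:

- $\omega$ changes sign with probability $\frac14\langle x\rangle^{-a}$;
- $\zeta$ changes sign with probability $\gamma_\zeta(x)=\frac14h\big((x_2-\zeta\ell(x))/\langle x\rangle^b\big)$;
- the new $y$ has independent coordinates, and the mean of $-y$ is

$$-\frac{x}{16\langle x\rangle}+\tfrac12\omega\zeta\,e_1+\big(\tfrac14\omega-\tfrac12\zeta\big)e_2,\tag{5.3}$$

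where $e_1,e_2$ are the first two coordinate vectors.

When $x$ is frozen, $\omega$ and $\zeta$ are independent two-state chains. Since

$$\gamma_++\gamma_-\ge c\langle x\rangle^{-\bar s(b-\beta)}\ge c\langle x\rangle^{-a},$$

(A1) holds. The stationary mean of $\omega$ is zero. That of $\zeta$ is $(\gamma_--\gamma_+)/(\gamma_-+\gamma_+)$, which has the sign of $x_2$. Hence $x\cdot\bar g(x)\ge|x|^2/(16\langle x\rangle)$, which gives (A2).

The function $h$ has finite $C^s$ norm on the line. On the scale $\langle x\rangle^b$, its argument has bounded derivatives of every positive order. So (A3) holds.

In the actual algorithm, the fast variable $\zeta$ confines the second coordinate. To do so it must become correlated with $\omega$, and this correlation drives the first coordinate outward. The next two parts prove these statements.

*Part 4. Confinement.* Suppose that the iterate has just entered the band $\{\ell(x)\le x_2\le\frac54\ell(x)\}$ from below, at a point with $\langle x\rangle=R$ large. Put $T=R^{\bar s(b-\beta)}$. During the next $R^a$ steps, $\langle X_n\rangle=R(1+o(1))$. While the iterate stays in the band during this time,

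$$T\gamma_+\le\tfrac1{16}+o(1),\qquad \tfrac12-o(1)\le T\gamma_-\le C.$$

Let $W_n=X_{n,2}/\varepsilon-T\zeta_n$. By (5.3), its conditional mean increment is at most $-\frac14+2T\gamma_+$ if $\zeta_n=1$, and at most $\frac34-2T\gamma_-$ if $\zeta_n=-1$. Both bounds are below $-1/9$ for large $R$. The increments have size at most $3T$ and conditional second moment at most $CT$. Consequently, for a small fixed $\kappa>0$,

$$\mathbb E_ne^{\kappa W_{n+1}/T}\le(1-c/T)\,e^{\kappa W_n/T}.$$

Leaving the band through its top within $R^a$ steps requires $W$ to increase by $cR^\beta$. This has probability at most $\exp(-cR^\beta/T)$. Within the band, $W$ can fall by only $O(R^\beta)$ during that time. So the probability of remaining there for $R^a$ steps is at most $\exp((CR^\beta-cR^a)/T)$.

Since $R^\beta/T=R^\delta$ and $a>\beta$, the visit to the band ends through its bottom, except with probability $C\exp(-cR^\delta)$. By symmetry, the corresponding statement holds for the reflected band.

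*Part 5. Escape.* Start within $2\sqrt r\,\varepsilon$ of $Re_1$, in any noise state. Let $\sigma'$ be the first $n$ for which

$$|X_{n,2}|>\tfrac54\ell(X_n)\qquad\text{or}\qquad X_{n,1}<(R+\varepsilon n)/20.$$

Before $\sigma'$, $\langle X_n\rangle$ is within constant factors of $R+n$. Summing the bound of Part 4 over the times of entry into the bands, we see that the first alternative occurs with probability at most $C\sum_n\exp(-c(R+n)^\delta)$.

Put $Q_n=X_{n,1}+\omega_nX_{n,2}$. The terms in (5.3) containing $\zeta$ cancel in the mean increment of $Q_n$, and the motion of $X$ contributes at least $\varepsilon(\frac14-\frac18)$. Before $\sigma'$, sign changes of $\omega$ contribute only $O((R+n)^{\beta-a})$ to the mean. So, for large $R$, the conditional mean increment is at least $\varepsilon/10$. The conditional variance is $O((R+n)^\beta)$.

By the Hájek–Rényi inequality for martingales, the martingale part of $Q_{n\wedge\sigma'}$ stays below $(R+\varepsilon n)/40$ in absolute value for all $n$, except with probability $C\sum_n(R+n)^{\beta-2}$. Outside this exceptional event, for $n\le\sigma'$,

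$$X_{n,1}\ge\tfrac3{40}(R+\varepsilon n)-C(R+n)^\beta>(R+\varepsilon n)/20,$$

so the second alternative cannot occur.

Both error probabilities tend to zero as $R\to\infty$. Fix $R$ with $\mathbb P\{\sigma'=\infty\}\ge1/2$. On this event $X_{n,1}\to\infty$. By (5.3), every sign vector has probability bounded away from zero at each step. So the starting region is reached from any bounded set with uniformly positive probability. This proves (iii). Q.E.D.

**Remark.** The examples can all be written in the form (1.1), with signs taken coordinatewise. Let $k_i(x)$ be the standard normal quantile of $(1+\bar g_i(x))/2$. Given $X_n$ and $Z_{n+1}$, draw $\xi_{n,i}$ from the standard normal law conditioned on $\mathrm{sign}[k_i(X_n)+\xi_{n,i}]=y_i(Z_{n+1})$. For every frozen $x$, each coordinate of the stationary observation noise is then standard normal. Thus the divergence is due to the memory of the noise, and cannot be detected from these marginal laws.
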